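\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{Detection Thresholds for Smooth Filaments and Membranes\\ in Digital Images and Point Clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The graph of an unknown $\alpha$-H\"older map from $\R^d$ to $\R^k$ is hidden in Gaussian noise, or in a Poisson cloud of points. We find the minimax detection threshold, up to constant factors, for all $d$, $k$ and $\alpha>1$, except when $\alpha=d/k$ is an odd integer. In that case our bounds differ by the fourth root of a logarithm. Objects of bounded curvature ($\alpha=2$) are thus settled in every dimension and codimension. Scanning is optimal when $\alpha k>d$. When $\alpha=d/k$ is an integer, a new test gains a power of a logarithm by following a chain with good continuation across scales. On images it runs in linear time. For example, a surface of bounded curvature, or a convex surface, is detectable among $n$ random points in three dimensions once it carries order $\sqrt{n/\log n}$ points, and not before.
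\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{wo} questions arise for any class of faint objects in a noisy image. How weak can an object be and still be detected? Can a fast algorithm reach that limit? For parametric shapes, both are answered in \cite{ADH05}, and convex planar regions are studied in \cite{HN}. Ni, Cao and Huo \cite{NCH} ask the same questions for chains with good continuation. They give a fast test and a sufficient signal strength, but no lower bound.

Lower bounds are the difficult part for thin nonparametric objects. In \cite{ADH06}, the longest significant run is shown to detect an $\alpha$-H\"older planar curve, $1<\alpha\le2$, that carries a large multiple of $n^{1/(1+\alpha)}$ out of $n$ points. In \cite{AEL}, this is extended to dimension $d$ and codimension $k$, with the rate $n^{d/(d+\alpha k)}$. It is also shown there that order $n^{d/(d+\alpha k)}$ points lie on some surface of the class by chance. This does not exclude a better test. For Gaussian noise, \cite{ACD} analyzes the scan statistic over tubes around smooth surfaces. Its Proposition~3 matches the rate for H\"older curves with $\alpha\ge2$, up to a factor $\log^{3/2}$. The authors state that they do not know how to extend their approach to dimension two or more. For Lipschitz paths in the plane, logarithmic gains are obtained in \cite{ACHZ} and \cite{CZ}.

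In this paper we determine the thresholds in Table~\ref{tb:main}. The energy of an object is, up to a constant, the sum of its squared pixel means, and $\delta$ is its thickness relative to the image.

\begin{table}[htbp]
\caption{Order of the minimax threshold for $\alpha>1$.}\label{tb:main}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Regime & Energy in an image & Points in a cloud of intensity $n$\\ \hline
$\alpha k>d$ & $\delta^{-d/\alpha}$ & $n^{d/(d+\alpha k)}$\\
$\alpha k<d$ & $\delta^{-k}$ & $\sqrt n$\\
$\alpha k=d$, $\alpha$ not an integer & $\delta^{-k}$ & $\sqrt n$\\
$\alpha k=d$, $\alpha$ even & $\delta^{-k}(\log\frac1\delta)^{-(k+1)/2}$ & $\sqrt n\,(\log n)^{-(k+1)/4}$\\ \hline
\end{tabular}
\end{table}

In the first three rows, the upper bounds are known or elementary, and our contribution is the lower bound. It supplies the bound for surfaces that is missing in \cite{ACD}, with no logarithmic loss. It also shows that the rates of \cite{ADH06} and \cite{AEL} are minimax when $\alpha k>d$. In the last row both bounds are new.

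The last row contains a basic example, the membrane of bounded curvature in three dimensions. By \cite{AEL}, pure clutter already places order $\sqrt n$ points on some such membrane. Yet a planted membrane with a large multiple of $\sqrt{n/\log n}$ points can be detected. The reason is that every membrane has a point around which it is unusually close to a quadric at many scales. Our test looks for a nested chain of thin plates that zoom in on such a point. Each plate continues the previous one at a bounded average cost in entropy.

The method has three notable features. First, it needs regularity along only one branch of cubes, which yields the exponent $(k+1)/2$. Averaging over all cubes, as in \cite{Dor}, would yield $k/2$. Second, its cost on images is linear in the number of pixels. Third, for even $\alpha$ it cannot be improved, because we construct random surfaces that are as rough as this exponent permits.

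Several ideas come from earlier work. The branch is selected by a tilted random walk, in the spirit of Bourgain's theorem on radial variation \cite{Bou}, and is analyzed by a Campanato iteration \cite{Cam}. Hierarchical priors for paths go back to \cite{BPP} and \cite{HM}, and were brought to detection in \cite{ACHZ}. Perturbing orthogonally to the current derivative is Nash's device \cite{Nash}. Our density bound is a form of local nondeterminism \cite{Ber}.

Two cases are not settled here. For odd $\alpha=d/k\ge3$, we only place the logarithmic exponent of the energy between $k/2$ and $(k+1)/2$. For $\alpha=1$, we treat only images with $d\ne k$. In particular, the planar problem of \cite{ACHZ} is not covered.

Section~\ref{sec:model} presents the models and the algorithm. Section~\ref{sec:asym} bounds the two types of error and states optimality. Examples are in Section~\ref{sec:ex}, and convex surfaces are treated in Section~\ref{sec:ext}. The proofs are collected in the Appendix.

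\section{Statistical model}\label{sec:model}
We first describe the two observation models, and then the tests and their cost.

\subsection{Model and Notations}
Fix integers $d,k\ge1$ and reals $\alpha\ge1$, $\beta>0$. Put $D=d+k$ and $p=\lceil\alpha\rceil-1$. Let $\cF$ be the set of maps $f:[0,1]^d\to[\frac14,\frac34]^k$ whose partial derivatives of orders $1,\dots,p$ are bounded by $\beta$, and whose derivatives $\partial f$ of order $p$ satisfy
\[
|\partial f(x)-\partial f(x')|\le\beta|x-x'|^{\alpha-p}.
\]

\emph{Images.} The pixels are the points $(x,z)\in\{0,\frac1n,\dots,\frac{n-1}n\}^{d+k}$. Given a thickness $\delta\in[\frac1n,\frac18]$, let $\Gamma_f$ be the set of pixels with $|z-f(x)|_\infty\le\delta$. The pixel values are independent. Under $\mathbb H_0$ they are $N(0,1)$. Under $\mathbb H_1$, those in $\Gamma_f$ are $N(\mu,1)$ instead, for an unknown $f\in\cF$ and some $\mu>0$. Above each $x$, the set $\Gamma_f$ has between $(n\delta)^k$ and $(3n\delta)^k$ pixels. We define the \emph{energy} as
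\[
\cE=\mu^2n^D\delta^k .
\]

\emph{Point clouds.} Under $\mathbb H_0$ we observe a Poisson process of intensity $n$ on $[0,1]^D$. Under $\mathbb H_1$ the points $(x,f(x))$, $x\in\Pi$, are added to it. Here $f\in\cF$ is unknown, and $\Pi$ is an independent Poisson process of intensity $\kappa$ on $[0,1)^d$.

The \emph{risk} of a test is its type-I error plus its largest type-II error over $\cF$. We fix $\epsilon\in(0,1)$. The letters $K$ and $c$ denote positive constants that depend only on $d,k,\alpha,\beta,\epsilon$ and may change from line to line. We call $\alpha k=d$ the \emph{critical} case.

\emph{Standing assumption.} Either $\alpha>1$, or we are in the image model with $\alpha=1$ and $d\ne k$. For point clouds, $n$ exceeds a constant.

\subsection{Algorithm}
The algorithm applies one of three tests. The \emph{total} of a region is the sum of its pixel values, or the number of points in it.

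\textbf{Test I (the whole picture).} This test is used if $\alpha k<d$, or if $\alpha k=d$ and $\alpha\notin\Z$. Reject $\mathbb H_0$ if the total of $[0,1]^D$ exceeds its null mean by $\sqrt{2/\epsilon}$ null standard deviations.

\textbf{Test II (chains in space).} This test, taken from \cite{AEL}, is used if $\alpha k>d$. For point clouds, set $\delta=n^{-\alpha/(d+\alpha k)}$. Cut $[0,1]^d$ into $M^d$ equal cubes, $M=\lfloor\delta^{-1/\alpha}\rfloor$, and order them so that consecutive cubes are adjacent. On each cube, rescaled to unit size, take the polynomial maps of degree at most $p$ whose coefficients are multiples of $\delta$ bounded by $K$. A chain picks one map per cube, so that consecutive maps differ by at most $K\delta$ on their two cubes. There are at most $\delta^{-K}K^{M^d}\le e^{KM^d}$ chains.

The tube of a chain is the set within vertical distance $K\delta$ of it. The rounded Taylor polynomials of any $f\in\cF$ form a chain whose tube contains $\Gamma_f$ and the graph of $f$. Reject $\mathbb H_0$ if the total of some tube exceeds a large constant times $(M^dn^D\delta^k)^{1/2}$ for images, or times $M^d$ for point clouds.

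\textbf{Test III (chains in scale).} This test is used if $\alpha=d/k\ge2$ is an integer. Let $J=\lfloor c_0\log(1/\delta)\rfloor$ for images and $J=\lfloor c_0\log n\rfloor$ for point clouds. If $J$ is below a constant $J_0$, use Test I instead.

Let $q_0=[\frac14,\frac34)^d$. Divide it repeatedly, each cube having $b^d$ equal children, where $b$ is given by Lemma~\ref{lem:flat}. Cubes of level $j$ have side $\rho_j=b^{-j}/2$. For $a,v\in\R^k$, define
\[
\|v\|_a=J|a\cdot v|+\sqrt J\,|v| .
\]
These norms satisfy
\begin{equation}\label{eq:norms}
\|v\|_{a'}\le(1+\sqrt J|a-a'|)\,\|v\|_a .
\end{equation}
For even $\alpha$, a \emph{direction} is a vector $a\in(J^{-1/2}\Z)^k$ with $\frac12\le|a|\le2$. For odd $\alpha$, the only direction is $a=0$. The unit ball of $\|\cdot\|_a$ has volume of order $\upsilon$, where
\[
\upsilon=J^{-(k+1)/2}\quad(\alpha\text{ even}),\qquad \upsilon=J^{-k/2}\quad(\alpha\text{ odd}).
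\]
For a cube $q$ of level $j$ and a polynomial map $P$ of degree at most $\alpha$, put $\|P\|_{q,a}=\rho_j^{-\alpha}\sup_q\|P\|_a$. Rescale the base and the target linearly, so that this norm is within constant factors of the Euclidean norm of the coefficients. The maps that then have integer coefficients are the \emph{lattice maps} of $(q,a)$.

\begin{definition}\label{def:chain}
A \emph{chain in scale} consists of nested cubes $q_0\supset q_1\supset\dots\supset q_{J+1}$, one of each level, levels $1\le j_1<\dots<j_{\lceil J/2\rceil}\le J$, directions $a^i$, and lattice maps $P^i$ of $(q_{j_i},a^i)$. With $a^0=0$ and $P^0=0$, it must satisfy the good continuation condition
\begin{equation}\label{eq:cost}
\sum_i\Big[\log\big(2+\sqrt J|a^i-a^{i-1}|\big)+\log\big(2+\|P^i-P^{i-1}\|_{q_{j_i},a^i}\big)\Big]\le K_1J .
\end{equation}
Its $i$th \emph{plate} is
\[
\{(x,z):x\in q_{j_i}\setminus q_{j_i+1},\ \|z-P^i(x)\|_{a^i}\le K_2\rho_{j_i}^\alpha\}.
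\]
\end{definition}

The constants $K_1$ and $K_2$ are fixed in Appendix~\ref{app:upper}. The plates of a chain are disjoint. Given the cubes, the levels and the previous pair, at most $e^{Kt}$ pairs $(a^i,P^i)$ make the $i$th term of \eqref{eq:cost} at most $t$. Rounding the terms up to integers and summing over their values, we find at most $e^{K_3J}$ chains. They can be listed in that many steps.

We take $c_0$ so small that, for $J\ge J_0$,
\begin{equation}\label{eq:J}
e^{K_3J}\le\delta^{-1/2},\quad J^2\delta\le\rho_{J+1}^{\alpha+1}\quad\text{(images)},\qquad n\upsilon\rho_J^{2d}\ge1\quad\text{(clouds)}.
\end{equation}
Let $N=n^D$ for images and $N=n$ for clouds. Since $\alpha k=d$, the total of a plate of level $j$ has null variance at most $\sigma_j^2=KN\upsilon\rho_j^{2d}$, with $K\ge1$. For images we use here that, by \eqref{eq:J}, plates are at least a pixel wide in every direction. The test has two steps.
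\begin{itemize}
\item \textbf{Step I:} Give each plate of level $j$ the score $Z=(\text{total}-\text{null mean})/\sigma_j$.
\item \textbf{Step II:} Reject $\mathbb H_0$ if the scores along some chain add up to more than $(K_3+2)J$.
\end{itemize}

\subsection{Computation cost}
Consider images, and count arithmetic operations. Test I takes $O(n^D)$ operations. Test II is a longest path problem in an acyclic graph of polynomial size, so dynamic programming solves it in polynomial time.

For Test III, first compute cumulative sums along the last coordinate. A plate meets each line in that direction in an interval, so its total costs $O(n^{D-1})$. By \eqref{eq:J} there are at most $J\sqrt n$ plates. Hence Test III takes $O(n^D)$ operations.

\section{Asymptotic properties}\label{sec:asym}
For $\gamma\ge0$, define
\[
\psi_\gamma=\delta^{-\min(k,\,d/\alpha)}\Big(\log\frac1\delta\Big)^{-\gamma},\qquad
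\kappa_\gamma=n^{\min(\frac12,\frac d{d+\alpha k})}(\log n)^{-\gamma/2}.
\]
We use an exponent $\gamma_1$ in the upper bound and $\gamma_2$ in the lower bound:
\[
(\gamma_1,\gamma_2)=\begin{cases}
(\frac{k+1}2,\frac{k+1}2),&\alpha=d/k\text{ an even integer},\\
(\frac k2,\frac{k+1}2),&\alpha=d/k\ge3\text{ an odd integer},\\
(0,0),&\text{otherwise}.
\end{cases}
\]
All statements in this section are made under the standing assumption.

\subsection{Behavior under $\mathbb H_0$}
\begin{theorem}\label{th:I}
The type-I error of the algorithm is at most $\epsilon/2$.
\end{theorem}

\subsection{Asymptotic behavior under $\mathbb H_1$}
The power of Test III rests on a deterministic fact about functions with bounded derivatives.

\begin{lemma}\label{lem:flat}
Let $\alpha\ge2$ be an integer. There is an integer $b\ge8$ with the following property. For every $f\in\cF$ and $J\ge J_0$, there are nested cubes $q_0\supset\dots\supset q_{J+1}$ and vectors $a_0,\dots,a_J$, of unit length if $\alpha$ is even and zero if $\alpha$ is odd, such that:
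\begin{enumerate}
\item $\sum_{j<J}|a_{j+1}-a_j|^2\le K$;
\item for at least half of the levels $j\in\{1,\dots,J\}$, some polynomial map $P_j$ of degree at most $\alpha$ satisfies
\begin{equation}\label{eq:flat}
\avg_{q_j}\|f-P_j\|_{a_j}\le K\rho_j^\alpha .
\end{equation}
\end{enumerate}
\end{lemma}

Taylor's formula only gives an error of order $\rho_j^\alpha$. The lemma improves this by a factor $\sqrt J$ in all directions and, for even $\alpha$, by a factor $J$ in one direction.

\begin{theorem}\label{th:II}
There is a constant $C$ such that the type-II error of the algorithm is at most $\epsilon/2$ for every $f\in\cF$, provided that $\cE\ge C\psi_{\gamma_1}$ for images, or $\kappa\ge C\kappa_{\gamma_1}$ for point clouds.
\end{theorem}

\subsection{Asymptotical optimality}
\begin{theorem}\label{th:low}
There is a constant $c>0$ such that every test has risk at least $1-\epsilon$, provided that $\cE\le c\psi_{\gamma_2}$ for images, or $\kappa\le c\kappa_{\gamma_2}$ for point clouds.
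\end{theorem}

Since $\epsilon$ is arbitrary, the three theorems give Table~\ref{tb:main}.

\begin{corollary}\label{co:main}
Exclude the case where $\alpha=d/k$ is an odd integer, and write $\gamma=\gamma_1=\gamma_2$. The minimax risk tends to $0$ if $\cE/\psi_\gamma\to\infty$, and to $1$ if $\cE/\psi_\gamma\to0$. For point clouds, the same holds with $\kappa/\kappa_\gamma$ as $n\to\infty$.
\end{corollary}

\section{Examples}\label{sec:ex}
Table~\ref{tb:ex} evaluates Corollary~\ref{co:main} in several cases. For images, the thickness is $\delta=1/n$. We have not optimized the constants, and we report no simulations.

\begin{table}[htbp]
\caption{Order of the smallest detectable signal.}\label{tb:ex}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
Object & $(d,k,\alpha)$ & Mean $\mu$ & Points $\kappa$\\ \hline
Filament in the plane & $(1,1,2)$ & $n^{-1/4}$ & $n^{1/3}$\\
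Filament in space & $(1,2,2)$ & $n^{-1/4}$ & $n^{1/5}$\\
Membrane in space & $(2,1,2)$ & $(n\log n)^{-1/2}$ & $(n/\log n)^{1/2}$\\
Moving filament in space & $(2,2,2)$ & $n^{-1/2}$ & $n^{1/3}$\\
Moving membrane in space & $(3,1,2)$ & $n^{-1}$ & $n^{1/2}$\\
Critical, codimension two & $(4,2,2)$ & $n^{-1}(\log n)^{-3/4}$ & $n^{1/2}(\log n)^{-3/4}$\\
Critical, fractional smoothness & $(3,2,\frac32)$ & $n^{-1/2}$ & $n^{1/2}$\\ \hline
\end{tabular}
\end{table}

\section{Extension}\label{sec:ext}
For membranes in space, the proof of Lemma~\ref{lem:flat} needs only a one-sided bound on the Laplacian. Convexity can therefore replace smoothness, and edges and corners are allowed.

\begin{theorem}\label{th:convex}
Replace $\cF$ by the set of all convex functions $f:[0,1]^2\to[\frac14,\frac34]$. Then Theorems~\ref{th:I}, \ref{th:II} and \ref{th:low} hold as for $(d,k,\alpha)=(2,1,2)$. The thresholds are $\cE\asymp\delta^{-1}/\log(1/\delta)$ and $\kappa\asymp\sqrt{n/\log n}$.
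\end{theorem}

\section{Conclusion}
We have found the detection threshold for graphs of bounded curvature in every dimension and codimension, and for all H\"older exponents $\alpha>1$ outside the odd critical case. Chains in space are optimal when $\alpha k>d$. At even critical exponents, chains in scale gain a power of a logarithm and are optimal. The proof uses a scalar elliptic operator of order $\alpha$. No real operator of this kind exists for odd $\alpha$ and $d\ge2$, and we do not know the exact exponent in that case.

\appendices
\section*{Appendix}
Appendix~\ref{app:flat} proves Lemma~\ref{lem:flat}, and Appendix~\ref{app:upper} proves the two error bounds. Appendix~\ref{app:prior} builds the random surfaces and bounds their joint densities. Theorems~\ref{th:low} and \ref{th:convex} are proved in Appendices~\ref{app:low} and \ref{app:convex}.

\section{Proof of Lemma \ref{lem:flat}}\label{app:flat}
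Until the last step, the constants $K$ do not depend on $b$.

If $\alpha$ is even, let $u$ be $\Delta^{\alpha/2}f$ plus a constant vector that makes its first coordinate at least $1$. If $\alpha$ is odd, let $u=\nabla^\alpha f$. In both cases $|u|\le K$. Write $u_q$ for the average of $u$ over $q$. Put $a_q=u_q/|u_q|$ for even $\alpha$, and $a_q=0$ for odd $\alpha$. With $\theta$ of order $1/J$ to be chosen, define
\[
\|v\|_q=\frac{|a_q\cdot v|}\theta+\frac{|v|}{\sqrt\theta},\qquad
E_q=\rho_j^{-\alpha}\min_P\avg_q\|f-P\|_q ,
\]
where $j$ is the level of $q$ and $P$ has degree at most $\alpha$. With $q'$ ranging over the children of $q$, let
\[
g_q=\max_{q'}|u_{q'}|^2-|u_q|^2\ \ge\ \avg_{q'}|u_{q'}-u_q|^2 .
\]
Let $\bar g_s(q)$ be the average of $g$ over the descendants of $q$ at depth $s$. Put $G_q=\sum_{s\ge0}4^{-s}\bar g_s(q)$ and $W_q=1+G_q/\theta$.

\emph{Step 1: $f$ is nearly polyharmonic on $q$.} Rescale $q$ to the unit cube and divide $f$ by $\rho_j^\alpha$. Let $u_s$ be the function on $q$ obtained by averaging $u$ over the descendants at depth $s$. Pointwise,
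\[
2u_q\cdot(u_s-u_q)+|u_s-u_q|^2=|u_s|^2-|u_q|^2 .
\]
The right side is at most the sum of $g$ over the cubes of depths $0,\dots,s-1$ that contain the point. That sum is nonnegative and has average at most $4^sG_q$. The first term on the left has mean zero, so its mean absolute value is twice the mean of its positive part. Hence both $\avg_q|u_q\cdot(u_s-u_q)|$ and $\avg_q|u_s-u_q|^2$ are at most $4^sG_q$. As $|u_q|\ge1$ for even $\alpha$,
\begin{equation}\label{eq:osc}
\avg_q\|u_s-u_q\|_q\le2\cdot4^sW_q .
\end{equation}

For even $\alpha$, let $\Phi$ be the fundamental solution of $\Delta^{\alpha/2}$. For odd $\alpha$, let $\Phi$ be $\nabla^\alpha$ of the fundamental solution of $\Delta^\alpha$, and contract indices in convolutions. Near the origin, $|\nabla\Phi(x)|\le K|x|^{\alpha-1-d}(1+|\log|x||)$, which is integrable. So $\int_q|\Phi(x-y)-\Phi(x-y')|\,dx\le K|y-y'|$ for $y,y'\in q$. Set
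\[
w=\Phi*\big((u-u_q)1_q\big)=\sum_{s\ge0}\Phi*\big((u_{s+1}-u_s)1_q\big).
\]
The function $u_{s+1}-u_s$ has mean zero on each descendant of side $b^{-s}$. By \eqref{eq:osc} and $b\ge8$,
\begin{equation}\label{eq:w}
\avg_q\|w\|_q\le K\sum_sb^{-s}4^sW_q\le KW_q .
\end{equation}
Moreover $\Delta^\alpha(f-w)=0$ inside $q$. For even $\alpha$ this holds because $\Delta^{\alpha/2}(f-w)$ is constant there. For odd $\alpha$ it holds because $\Delta^\alpha=\operatorname{div}^\alpha\nabla^\alpha$.

\emph{Step 2: passing to a child.} Fix $\tau=1/[20(4d+1)(d+\alpha+1)]$. Call a child of the unit cube $q$ \emph{interior} if its distance from the boundary is at least $\tau$. Let $P$ attain $E_q$, and put $H=f-w-P$. Then $\Delta^\alpha H=0$ and $\avg_q\|H\|_q\le E_q+KW_q$.

The derivatives of a polyharmonic function on a compact subset are bounded by a constant times its $L^1$ norm. Thus, on an interior child, $H$ is within $Kb^{-\alpha-1}(E_q+W_q)$ of its Taylor polynomial of degree $\alpha$, in the norm $\|\cdot\|_q$. We also have $\|\cdot\|_{q'}\le R\|\cdot\|_q$, where $R=1+|a_{q'}-a_q|/\sqrt\theta$. With \eqref{eq:w}, this gives
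\[
E_{q'}\le KR\big(b^{-1}E_q+b^{d+\alpha}W_q\big)\quad\text{for interior }q' .
\]
Keeping the same $P$ gives $E_{q'}\le Rb^{d+\alpha}E_q$ for every child.

Now take any branch $q_0\supset q_1\supset\cdots$, and let $R_j$ be the factor $R$ of the step from $q_j$ to $q_{j+1}$. Call level $j$ \emph{bad} if $E_{q_j}>b^{d+\alpha+1}$, and put $M_j=\max(E_{q_j},b^{d+\alpha+1})$. If level $j+1$ is not bad, then $M_{j+1}\le M_j$. If it is bad, then $M_{j+1}=E_{q_{j+1}}$ and the two bounds above apply. In all cases, for a constant $K_*\ge1$,
\[
\log_b\frac{M_{j+1}}{M_j}\le-1\{j+1\text{ bad}\}+\log_b(K_*R_jW_{q_j})+(d+\alpha+1)1\{q_{j+1}\text{ not interior}\}.
\]
Since $M_J\ge1$, the number of bad levels in $\{1,\dots,J\}$ is at most
\begin{equation}\label{eq:bad}
\log_bM_0+\sum_{j<J}\log_b(K_*R_jW_{q_j})+(d+\alpha+1)\,\#\{j<J:q_{j+1}\text{ not interior}\}.
\end{equation}

\emph{Step 3: a tilted random branch.} Fix $b\ge1/\tau$ with $\log b\ge20(\log K_*+2)$. From each cube, move with probability $\tau$ to a child that maximizes $|u_{q'}|$. Otherwise move to a uniformly chosen child. The conditional mean increase of $|u_{q_j}|^2$ is at least $\tau g_{q_j}$. Since $u$ is bounded,
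\[
\sum_{j\ge0}\E g_{q_j}\le K .
\]
Each descendant at depth $s$ is reached with probability at least $2^{-s}b^{-ds}$. Hence $\E\bar g_s(q_j)\le2^s\E g_{q_{j+s}}$, and $\sum_j\E G_{q_j}\le K$. Also $|a_{q'}-a_q|^2\le4b^dg_q$. We can therefore choose $\theta=K'/J$, with a constant $K'$, so that
\[
\E\sum_{j<J}\big(G_{q_j}+|a_{q_{j+1}}-a_{q_j}|^2\big)\le\theta J .
\]
By $\log(1+x)\le x$ and the Cauchy--Schwarz inequality, $\E\sum_{j<J}\log(R_jW_{q_j})\le2J$. A step fails to be interior with probability at most $\tau+2d(\tau+1/b)\le(4d+1)\tau$. Finally $M_0\le KJ$. So for large $J$, each of the three terms in \eqref{eq:bad} has mean at most $J/20$.

By Markov's inequality, more than $J/2$ levels are bad with probability at most $0.3$. Likewise, $\sum_{j<J}|a_{q_{j+1}}-a_{q_j}|^2>2K'$ with probability at most $0.5$. Any branch that avoids both events proves the lemma. \hfill$\square$

\section{Proof of Theorems \ref{th:I} and \ref{th:II}}\label{app:upper}
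\emph{Test I.} The signal shifts the total by at least $(\cE\delta^k)^{1/2}$ null standard deviations in an image, and by $\kappa/\sqrt n$ in a cloud. Chebyshev's inequality bounds both errors. This also covers images with $J<J_0$, where $\log(1/\delta)$ is bounded.

\emph{Test II.} Under $\mathbb H_0$, the total of a tube is centered normal with variance at most $Kn^D\delta^k$, or Poisson with mean at most $Kn\delta^k\le KM^d$. A Chernoff bound and a union bound over the $e^{KM^d}$ tubes control the type-I error. Under $\mathbb H_1$, the mean total of one tube increases by at least $\mu n^D\delta^k$, or by $\kappa$. For large $C$, Chebyshev's inequality controls the type-II error.

\emph{Test III under $\mathbb H_0$.} Every score satisfies $\E e^Z\le e$. For clouds, this follows from $\sigma_j\ge1$ and $e^x-1-x\le x^2$ on $[0,1]$. The scores of a chain are independent. So the type-I error is at most $e^{K_3J}e^Je^{-(K_3+2)J}=e^{-J}\le\epsilon/2$.

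\emph{Test III under $\mathbb H_1$.} Take the branch of Lemma~\ref{lem:flat} and $\lceil J/2\rceil$ levels $j_i$ that satisfy \eqref{eq:flat}. Round $a_{j_i}$ to a direction $a^i$, and then $P_{j_i}$ to a lattice map $P^i$. By \eqref{eq:norms}, the bound \eqref{eq:flat} persists with a larger constant. By the first part of the lemma and the Cauchy--Schwarz inequality, $\sum_i\sqrt J|a^i-a^{i-1}|\le KJ$.

On polynomials of degree at most $\alpha$, the mean norm and the supremum norm over a cube are equivalent. Comparing $P^i$ and $P^{i-1}$ with $f$ on $q_{j_i}$, we get for $i\ge2$
\[
\|P^i-P^{i-1}\|_{q_{j_i},a^i}\le K\big(1+\sqrt J|a^i-a^{i-1}|\big)\,b^{(d+\alpha)(j_i-j_{i-1})}.
\]
For $i=1$ the left side is at most $KJb^{\alpha j_1}$. Taking logarithms and summing proves \eqref{eq:cost} for a suitable $K_1$.

Write $j=j_i$. By Markov's inequality, $\|f-P^i\|_{a^i}\le K\rho_j^\alpha$ on a subset of $q_j\setminus q_{j+1}$ of measure at least $\rho_j^d/2$. So for large $K_2$, the plate receives at least $\kappa\rho_j^d/2$ planted points on average.

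For images, note that $P^i$ is bounded on $q_j$, so that $f$ and $P^i$ are $(K/\rho_j)$-Lipschitz there. Moving $x$ by one pixel and $z$ by $K\delta$ changes $\|z-P^i(x)\|_{a^i}$ by at most $KJ\delta/\rho_j\le K\rho_j^\alpha$. Also $n\rho_{j+1}\ge J^2$ by \eqref{eq:J}. So for large $K_2$, the plate contains at least $cn^D\delta^k\rho_j^d$ pixels of $\Gamma_f$.

Each score of this chain thus has mean at least $c(\cE\delta^k/\upsilon)^{1/2}$ in an image, and $c\kappa/(n\upsilon)^{1/2}$ in a cloud. For large $C$, their sum has mean $\bar z\ge2(K_3+2)J$. Its variance is at most $J+\bar z$. Chebyshev's inequality bounds the type-II error by $4(J+\bar z)/\bar z^2\le2/J\le\epsilon/2$. \hfill$\square$

\section{Random surfaces and their densities}\label{app:prior}
From here on, distances in $\R^d$ are measured in the supremum norm.

\subsection{Construction}
Let $r_j=64^{-j}$ and $\ell_j=r_j/16$. Let $\chi$ be smooth, equal to $1$ on the \emph{core} $[-1,1]^d$, and supported in $[-2,2]^d$. Starting from $f_{-1}=(\frac12,\dots,\frac12)$, set
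\[
f_j(x)=f_{j-1}(x)+\sum_{o\in\ell_j\Z^d}\ell_j^\alpha B_{j,o}\Big(\frac{x-o}{\ell_j}\Big),\qquad 0\le j\le m,
\]
and $f=f_m$. The integers $m\ge1$ and $j_*\in[0,m]$ are chosen in Appendix~\ref{app:low}. Each bump $B_{j,o}$ has its own affine map $Q:\R^d\to\R^k$. All random coefficients are independent and uniform on $[-1,1]$. Let $\eta>0$ be a small constant.

\emph{Plain bumps} are used unless $\alpha=d/k$ is an integer. They are $B=\eta_j\chi Q$, where $\eta_j=\eta$ in the critical case and $\eta_j=\eta\,64^{-\omega|j-j_*|}$ otherwise. In the latter case, $\omega\in(0,\frac12]$ is a constant such that
\begin{equation}\label{eq:omega}
2\omega k\le|\alpha k-d|,\qquad\text{and}\qquad\omega\,(|\alpha k-d|+6k+1)\le\frac{\alpha-1}2\ \text{ if }\alpha>1 .
\end{equation}
Put $v_j=(\eta_jr_j^\alpha)^k$.

The derivatives of order $i$ of layer $j$ are at most $K\eta_jr_j^{\alpha-i}$. For integer $\alpha$, we have $\sum_j\eta_j\le K\eta$. For noninteger $\alpha$, we have $\sum_j\min(r_j^{\alpha-p},hr_j^{\alpha-p-1})\le Kh^{\alpha-p}$ for every $h>0$. In both cases $f\in\cF$ if $\eta$ is small.

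\emph{Twisted bumps} are used when $\alpha=d/k\ge2$ is an integer. Let $A=(A_1,\dots,A_k)$ be the tensor $\nabla^\alpha f_{j-1}(o)$ scaled to unit length. If it vanishes, use a fixed unit tensor with symmetric components. Write $A_l(\partial)=\langle A_l,\nabla^\alpha\rangle$. For a skew-symmetric $k\times k$ matrix $\Theta$ of functions, define $(\mathcal T_A\Theta)_i=\sum_lA_l(\partial)\Theta_{il}$. Skew-symmetry gives
\begin{equation}\label{eq:orth}
\langle A,\nabla^\alpha\mathcal T_A\Theta\rangle=\sum_{i,l}A_i(\partial)A_l(\partial)\Theta_{il}=0 .
\end{equation}
Each bump has its own random skew-symmetric matrix $\Psi$ of polynomials of degree at most $\alpha+1$. We set
\[
B=\frac\eta m\,\chi Q+\frac\eta{\sqrt m}\,\mathcal T_A(\chi\Psi),\qquad v_j=m^{-(k+1)/2}r_j^{\alpha k}.
\]

Each layer changes $\nabla^\alpha f$ by at most $K\eta/\sqrt m$, and $|\nabla^{\alpha+1}f_{j-1}|\le K\eta/(\sqrt m\,r_j)$. So on the support of a bump, $\nabla^\alpha f_{j-1}$ is within $K\eta/\sqrt m$ of a multiple of $A$. By \eqref{eq:orth}, at every point,
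\[
|\nabla^\alpha f_j|^2\le|\nabla^\alpha f_{j-1}|^2+\frac{K\eta}m|\nabla^\alpha f_{j-1}|+\frac{K\eta^2}m\le\Big(1+\frac1m\Big)|\nabla^\alpha f_{j-1}|^2+\frac{K\eta^2}m .
\]
Hence $|\nabla^\alpha f|\le K\eta$. The lower derivatives are bounded by geometric sums, so again $f\in\cF$ for small $\eta$. We now fix $\eta$.

\emph{Locality.} By the \emph{level-$j$ bump at $y$} we mean one whose center is within $\ell_j/2$ of $y$. Suppose that its coefficients are changed, to arbitrary real values.
\begin{itemize}
\item[(L1)] The function $f$ changes only within distance $r_j/4$ of $y$.
\item[(L2)] If the bump changes by an affine function on its core, then $f$ changes by exactly the corresponding affine function within distance $r_j/64$ of $y$.
\end{itemize}
For plain bumps this is immediate. A twisted bump of level $i$ depends on earlier layers only through $\nabla^\alpha f_{i-1}$ at its center, and affine changes do not affect this tensor. So the effect of a change spreads by at most $\sum_{i>j}2\ell_i=2\ell_j/63$. Both claims follow.

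\subsection{The tree of a finite set}
A set is $r$-separated if its points are at mutual distances at least $r$. Let $S\subset[0,1)^d$ be $r_m$-separated, with $s\ge1$ points. Choose $S_0\subset S_1\subset\dots\subset S_m=S$, where $S_j$ is a maximal $r_j$-separated subset of $S$. All choices are made by a fixed lexicographic rule. The set $S_0$ is a single point, the root.

The \emph{birth level} $j(y)$ is the first $j$ with $y\in S_j$. The \emph{parent} of a nonroot point $y$ is a nearest point of $S_{j(y)-1}$. Its distance from $y$ lies in $[r_{j(y)},r_{j(y)-1})$. Following parents from any point, we reach $S_i$ within distance $2r_i$.

Order the children of each point by birth level. The \emph{gap} $t(y)$ is $j(y)$ minus the birth level of the preceding sibling of $y$, or of its parent if there is no such sibling. Let $T=\sum_yt(y)$, the sum being over nonroot points.

The \emph{type} of $S$ is its ordered rooted tree together with the birth levels. There are at most $4^s$ such trees, and the gaps determine the levels. So for every constant $\lambda>0$,
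\begin{equation}\label{eq:types}
\sum_{\text{types with $s$ points}}64^{-\lambda T}\le K_\lambda^s .
\end{equation}
Let $\varpi$ be a measure on $[0,1)^d$ that gives mass at most $Kr^d$ to balls of radius $r\ge r_m$. Write $dS$ for $\varpi^{\otimes s}/s!$ on $r_m$-separated $s$-tuples. Placing each point after its parent, we obtain
\begin{equation}\label{eq:mass}
\int_{\text{one type}}dS\le K^s\prod_yr_{j(y)}^d .
\end{equation}

\subsection{The density bound}
\begin{lemma}\label{lem:dens}
The vector $(f(y))_{y\in S}$ has a density bounded by
\[
\bar p(S)=K^s\,64^{-(\alpha-1)T/2}\prod_{y\in S}v_{j(y)}^{-1}.
\]
\end{lemma}
\begin{IEEEproof}
We assign a block of coefficients to each $y\in S$, and show that the values $f(y)$ depend on the blocks in a triangular way.

\emph{The blocks.} Call $y$ \emph{late} if $\alpha>1$ and $y$ is a nonroot point with $t(y)\ge3$. If $y$ is not late, take the level-$j(y)$ bump at $y$ and expand its polynomials about $y$. The block of $y$ is the constant term of $Q$ and, for twisted bumps, the homogeneous part of degree $\alpha$ of $\Psi$. Changing this block adds a constant on the core.

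If $y$ is late, let $x$ be its parent and $i=j(y)-t(y)+1$. Take the level-$i$ bump at $x$ and expand its polynomials about $x$. The block of $y$ is the linear part of $Q$ and, for twisted bumps, the homogeneous part of degree $\alpha+1$ of $\Psi$. Changing this block adds, on the core, a linear function that vanishes at $x$.

The bumps selected at any level $i$ sit at distinct points of $S_i$, so they are distinct. Re-expansion is a bounded linear change of coefficients with determinant one. At the cost of a factor $K^s$, we may therefore treat the re-expanded coefficients as independent and uniform on a fixed bounded interval. Condition on all coefficients outside the blocks.

\emph{Triangularity.} Order $S$ by birth level, placing late points first within each level. We claim that the block of $y$ does not affect $f$ at any earlier point. If $y$ is not late, this follows from (L1), because $S_{j(y)}$ is $r_{j(y)}$-separated.

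Let $y$ be late, with $x$ and $i$ as above. Then $x\in S_{i-1}$, and $x$ has no child born at levels $i,\dots,j(y)-1$. No other point of $S_i$ lies at distance less than $r_{i-1}/2$ from $x$, since it would be a child of $x$ born at level $i$. Any point of $S$ within $r_i/4$ of $x$ reaches $S_i$, by following parents, within $3r_i$ of $x$. It must therefore reach $x$. Such a point is either $x$, or a child of $x$ born at level $j(y)$ or later, or a descendant of such a child. The siblings of $y$ born at level $j(y)$ have gap zero, so they are not late. Thus $x$ is the only earlier point within $r_i/4$ of $x$, and $f(x)$ is unchanged by (L2). With (L1), this proves the claim.

\emph{Nondegeneracy.} For late $y$ we have $|y-x|<r_{j(y)-1}\le r_i/64$. So by (L2), for every $y$, the value $f(y)$ is an affine function of the block of $y$. Its linear part carries a scalar factor of order $r_{j(y)}^\alpha$ if $y$ is not late. If $y$ is late, the factor is
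\[
\ell_i^{\alpha-1}|y-x|\ge c\,r_{j(y)}^\alpha\,64^{(\alpha-1)t(y)}.
\]
Consider the image of the unit ball of the block, with this factor removed. For plain bumps, it contains a ball of radius $c\eta_{j(y)}$ if $y$ is not late. If $y$ is late, the radius is $c\eta_i\ge c\eta_{j(y)}64^{-(\alpha-1)t(y)/2}$, by \eqref{eq:omega}.

For twisted bumps, the coefficients of $Q$ provide a ball of radius $c/m$. To use $\Psi$, take $\Psi=\Omega\pi$, where $\Omega$ is a constant skew-symmetric matrix and $\pi$ is a homogeneous scalar polynomial of the relevant degree. The contribution is $\eta m^{-1/2}\Omega w$, where $w_l=(A_l(\partial)\pi)(\nu)$. Here $\nu=(y-x)/|y-x|$ if $y$ is late, and $\nu$ is irrelevant otherwise. The map $\pi\mapsto w$ is not zero. Indeed, we can take $\pi$ to be a power of a linear form $\xi$ with $\xi\cdot\nu\ne0$ and $A_l(\xi)\ne0$ for some $l$. By compactness in $(A,\nu)$, some $\pi$ of norm one has $|w|\ge c$. As $\Omega$ ranges over a ball, $\Omega w$ covers a disc of radius $c$ in $w^\perp$. The image of the unit ball is convex, so its volume is at least $c\,m^{-1}m^{-(k-1)/2}$.

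In all cases, the product of the $k$ singular values of the linear part is at least $c\,v_{j(y)}64^{(\alpha-1)t(y)/2}$, with $t=0$ at the root. Given the earlier blocks, $f(y)$ therefore has density at most $Kv_{j(y)}^{-1}64^{-(\alpha-1)t(y)/2}$. Integrating over the blocks in reverse order proves the lemma.
\end{IEEEproof}

Let $\Xi=\sum_{j\le m}r_j^d/v_j$ in the noncritical case. In the critical case, $r_j^d/v_j$ does not depend on $j$, and we let $\Xi$ be this common value. Lemma~\ref{lem:dens} and \eqref{eq:mass} give
\begin{equation}\label{eq:sum}
\int_{|S|=s}\bar p(S)\,dS\le(K\Xi)^s .
\end{equation}
In the noncritical case, sum freely over the birth levels. In the critical case $\alpha>1$, so \eqref{eq:types} applies. We take $j_*=0$ when $\alpha k<d$. Then \eqref{eq:omega} yields
\begin{equation}\label{eq:Xi}
\Xi\le Kr_{j_*}^{d-\alpha k}\quad(\alpha k>d),\qquad\Xi\le Km^{\gamma_2}\quad(\alpha k\le d).
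\end{equation}

\section{Proof of Theorem \ref{th:low}}\label{app:low}
Draw $f$ as in Appendix~\ref{app:prior}. Let $L$ be the density, with respect to the null law, of the resulting mixture or of a measure below it. Every test has risk at least
\begin{equation}\label{eq:risk}
\E_0\min(1,L)\ge1-\big(\E_0(L-1)^2\big)^{1/2}.
\end{equation}

\subsection{Images}
Let $m\ge1$ be the least integer with $r_m\le\delta^{1/\alpha}$. If $\alpha k>d$, let $j_*=m$. By \eqref{eq:Xi}, $\delta^k\Xi\le K/\psi_{\gamma_2}$ in all cases. For the full mixture, with $f'$ an independent copy of $f$,
\[
\E_0L^2=\E\exp\big(\mu^2|\Gamma_f\cap\Gamma_{f'}|\big).
\]

Let $h=\lceil nr_m\rceil$. Since $nr_m\ge1/64$, we have $h\le Knr_m$. Split the base grid into $h^d$ sublattices of spacing $h/n\ge r_m$. For a sublattice $\Lambda$, let $N_\Lambda$ count its points with $|f(x)-f'(x)|_\infty\le2\delta$. Then $|\Gamma_f\cap\Gamma_{f'}|\le(3n\delta)^k\sum_\Lambda N_\Lambda$. By convexity,
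\[
\E_0L^2\le\max_\Lambda\E e^{\zeta N_\Lambda},\qquad\zeta=\mu^2(3n\delta)^kh^d\le K\cE r_m^d .
\]
Since $\psi_{\gamma_2}\le\delta^{-d/\alpha}$, we have $\zeta\le1$ for small $c$, and so $e^\zeta\le1+2\zeta$. Expand $(1+2\zeta)^{N_\Lambda}$ over subsets of $\Lambda$, and apply Lemma~\ref{lem:dens} conditionally on $f'$. Then use \eqref{eq:sum}, with $\varpi$ equal to $r_m^d$ times counting measure on $\Lambda$:
\[
\E e^{\zeta N_\Lambda}\le1+\sum_{\emptyset\ne S\subset\Lambda}\big(2\zeta(4\delta)^k\big)^{|S|}\bar p(S)\le1+\sum_{s\ge1}(K\cE\delta^k\Xi)^s .
\]
For small $c$ this is at most $1+\epsilon^2$, and \eqref{eq:risk} applies.

\subsection{Point clouds}
Let $m$ be the least integer with $r_m^d\le n^{-2}$, and let $\varpi$ be Lebesgue measure. If $\alpha k>d$, choose $j_*$ with $r_{j_*}\asymp n^{-1/(d+\alpha k)}$, and define
\[
U=\sum_{y\in S}(j(y)-j_*)_+=\sum_{j\ge j_*}(s-|S_j|),\qquad V=\sum_{y\in S}(j_*-j(y))_+=\sum_{j<j_*}|S_j| .
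\]
Here $S_j=S$ for $j>m$. Call a finite set \emph{admissible} if it is $r_m$-separated and, when $\alpha k>d$, each of its nonempty subsets satisfies
\begin{equation}\label{eq:adm}
U-V\le\omega T+K_0s .
\end{equation}
Subsets of admissible sets are admissible.

\emph{The planted set is usually admissible.} Take $c\le1$. Then $\Pi$ fails to be separated with probability at most $K\kappa^2r_m^d\le K/n$. When $\alpha k>d$, we have $\kappa r_{j_*}^d\le K$. By \eqref{eq:mass}, the mean number of subsets of $\Pi$ of a given type is then at most $K^s64^{d(V-U)}$. By \eqref{eq:types}, the mean number that violate \eqref{eq:adm} is at most $\sum_{s\ge1}(K64^{-K_0})^s$. We fix $K_0$ so that $\Pi$ is admissible with probability at least $1-\epsilon^2/4$.

\emph{The second moment.} Restrict the mixture to this event. Write a subset $Y$ of the data as $(S,z)$, with abscissas $S$ and heights $z$. Let $p_S$ be the density in Lemma~\ref{lem:dens}. By the multivariate Mecke formula \cite{LP}, the restricted mixture has density
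\[
L=e^{-\kappa}\sum_{Y=(S,z)}(\kappa/n)^{|S|}\,p_S(z)\,1\{S\text{ admissible}\},
\]
and $\E_0L\ge1-\epsilon^2/4$. In $L^2$, split a pair of subsets into their intersection and the two remainders, and apply the Mecke formula again. Integrating out the heights of a remainder leaves the marginal density of the intersection. Summing over the size of that remainder then gives at most $e^\kappa$. Since $\int p_S(z)^2dz\le\bar p(S)$,
\begin{equation}\label{eq:L2}
\E_0L^2\le1+\sum_{s\ge1}\Big(\frac{\kappa^2}n\Big)^s\int_{|S|=s,\ \text{admissible}}\bar p(S)\,dS .
\end{equation}
By \eqref{eq:risk}, it suffices to make the sum at most $\epsilon^2/2$. If $\alpha k\le d$, this follows for small $c$ from \eqref{eq:sum} and \eqref{eq:Xi}.

\emph{The case $\alpha k>d$.} We first show that every admissible $S$ satisfies
\begin{equation}\label{eq:U}
U\le3T+(2K_0+1)s .
\end{equation}
Let $n_j$ count the points of $S_j$ that have a child born after level $j$. The gaps of the children of a point add up to the birth level of its last child minus its own. Hence $T=\sum_jn_j$. As $n_j\le\min(|S_j|,s-|S_j|)$, every set has $T\le U+V$.

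Assume $U>0$. Let $S'$ consist of $S\setminus S_{j_*}$ and the parents of these points. Primes denote quantities computed from the tree of $S'$ itself. For $i>j_*$, the balls of radius $2r_i$ about $S'\cap S_i$ cover $S'$. For $i\le j_*$, so do the balls about the $n_i$ points counted above. Each such ball contains at most one point of $S'_{i-1}$. Therefore
\[
s'-|S'_{i-1}|\ge s-|S_i|\quad(i>j_*),\qquad|S'_{i-1}|\le n_i\quad(1\le i\le j_*).
\]
Summing gives $U'\ge U-s$ and $V'\le T$. Applying \eqref{eq:adm} to $S'$ gives $U'-V'\le\frac12(U'+V')+K_0s$, that is, $U'\le3V'+2K_0s$. This proves \eqref{eq:U}.

Put $g=\alpha k-d$. By Lemma~\ref{lem:dens} and \eqref{eq:mass}, one type contributes to \eqref{eq:L2} at most
\[
\big(K\kappa^2r_{j_*}^{-g}/n\big)^s\;64^{\,g(U-V)+\omega k(U+V)-(\alpha-1)T/2}.
\]
The first factor is at most $(Kc^2)^s$, where $c$ is the constant of the theorem. By \eqref{eq:adm}, \eqref{eq:U} and \eqref{eq:omega}, the exponent satisfies
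\[
(g-\omega k)(U-V)+2\omega kU-\frac{\alpha-1}2T\le\Big((g+6k)\omega-\frac{\alpha-1}2\Big)T+Ks\le-\omega T+Ks .
\]
By \eqref{eq:types}, the sum in \eqref{eq:L2} is at most $\sum_{s\ge1}(Kc^2)^s$. This is below $\epsilon^2/2$ for small $c$. \hfill$\square$

\section{Proof of Theorem \ref{th:convex}}\label{app:convex}
For the lower bound, add $(x_1^2+x_2^2)/16$ to the random function of Appendix~\ref{app:prior}. For small $\eta$, the sum is convex and takes values in $[\frac14,\frac34]$. A deterministic shift does not affect Lemma~\ref{lem:dens}, so Appendix~\ref{app:low} applies unchanged.

For the upper bound, note that a convex $f$ with values in $[\frac14,\frac34]$ is $K$-Lipschitz on $q_0$. Moreover $u=\Delta f$ is a nonnegative measure of mass at most $K$ there. In Appendix~\ref{app:flat}, take $u_q=u(q)/|q|$, $a_q=1$ and $g_q=u_q-\min_{q'}u_{q'}$. Tilt the branch toward a child that minimizes $u_{q'}$.

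The function $u_q-u_s$ has mean zero and is at most the sum of $g$ over the cubes of depths $0,\dots,s-1$ that contain the point. So \eqref{eq:osc} holds with a larger constant. The series for $w$ converges in $L^1(q)$ also for a measure $u$, by the translation estimate for $\Phi$. Along the branch, $u_{q_j}$ decreases in conditional mean by $\tau g_{q_j}$ and stays nonnegative. Hence $\sum_j\E g_{q_j}\le u_{q_0}/\tau\le K$. The rest of Appendices~\ref{app:flat} and \ref{app:upper} is unchanged. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{ADH05} E. Arias-Castro, D. L. Donoho and X. Huo, ``Near-optimal detection of geometric objects by fast multiscale methods,'' \emph{IEEE Trans. Inform. Theory}, vol. 51, 2005.
\bibitem{HN} X. Huo and X. Ni, ``Detectability of convex-shaped objects in digital images, its fundamental limit and multiscale analysis,'' \emph{Statist. Sinica}, vol. 19, 2009.
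\bibitem{NCH} K. Ni, S. Cao and X. Huo, ``Fast and asymptotically powerful detection for filamentary objects in digital images,'' arXiv:2009.09310, 2020.
\bibitem{ADH06} E. Arias-Castro, D. L. Donoho and X. Huo, ``Adaptive multiscale detection of filamentary structures in a background of uniform random points,'' \emph{Ann. Statist.}, vol. 34, 2006.
\bibitem{AEL} E. Arias-Castro, B. Efros and O. Levi, ``Networks of polynomial pieces with application to the analysis of point clouds and images,'' \emph{J. Approx. Theory}, vol. 162, 2010.
\bibitem{ACD} E. Arias-Castro, E. J. Cand\`es and A. Durand, ``Detection of an anomalous cluster in a network,'' \emph{Ann. Statist.}, vol. 39, 2011.
\bibitem{ACHZ} E. Arias-Castro, E. J. Cand\`es, H. Helgason and O. Zeitouni, ``Searching for a trail of evidence in a maze,'' \emph{Ann. Statist.}, vol. 36, 2008.
\bibitem{CZ} S. Chatterjee and O. Zeitouni, ``Thresholds for detecting an anomalous path from noisy environments,'' \emph{Ann. Appl. Probab.}, vol. 28, 2018.
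\bibitem{Dor} J. R. Dorronsoro, ``A characterization of potential spaces,'' \emph{Proc. Amer. Math. Soc.}, vol. 95, 1985.
\bibitem{Bou} J. Bourgain, ``On the radial variation of bounded analytic functions on the disc,'' \emph{Duke Math. J.}, vol. 69, 1993.
\bibitem{Cam} S. Campanato, ``Propriet\`a di una famiglia di spazi funzionali,'' \emph{Ann. Scuola Norm. Sup. Pisa}, vol. 18, 1964.
\bibitem{BPP} I. Benjamini, R. Pemantle and Y. Peres, ``Unpredictable paths and percolation,'' \emph{Ann. Probab.}, vol. 26, 1998.
\bibitem{HM} O. H\"aggstr\"om and E. Mossel, ``Nearest-neighbor walks with low predictability profile and percolation in $2+\varepsilon$ dimensions,'' \emph{Ann. Probab.}, vol. 26, 1998.
\bibitem{Nash} J. Nash, ``$C^1$ isometric imbeddings,'' \emph{Ann. of Math.}, vol. 60, 1954.
\bibitem{Ber} S. M. Berman, ``Local nondeterminism and local times of Gaussian processes,'' \emph{Indiana Univ. Math. J.}, vol. 23, 1973.
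\bibitem{LP} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}. Cambridge Univ. Press, 2017.
\end{thebibliography}
\end{document}
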